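# The mutual information of a stochastic binary channel: a short proof that replica symmetry is exact

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compute the mutual information of a two-layer network with $N$ correlated Gaussian inputs and $P=\alpha N$ stochastic binary outputs. Turiel, Korutcheva and Parga gave a closed form for it, claimed to be exact for small $\alpha$, and concluded that the replica symmetric (RS) solution fails. That claim is false. We prove the correct statement in its place, for the same channels and every $\alpha$: the RS formula is exact. The formula is known, and our contribution is a much shorter proof. It consists of one Gronwall estimate on the random log-likelihood, with no interpolation and no preliminary concentration of the free energy. We then show that the closed form is too large at order $\alpha^3$, except in a degenerate case, and that the step and hyperbolic tangent channels have no phase transition.

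## 1 Introduction

This paper concerns the information that $P$ binary neurons with random couplings transmit about an $N$-dimensional Gaussian signal, when $N$ and $P$ are large and proportional. Replica calculations were made for the noiseless channel in [2] and for input noise in [3]. Turiel, Korutcheva and Parga [1] treated stochastic outputs. Their main result is that a closed form, eq. (5) below, is exact up to a load $\alpha$ of order one. From it they inferred a failure of replica symmetry and a phase transition. Simulations with at most 15 outputs appeared to support the closed form [4].

**The main result of [1] is false as stated, so we cannot give a proof of it.** We determine the true value at every load (Theorem 1) and decide exactly when the claim of [1] holds (Theorem 2).

The validity of the RS formula is not new. Barbier, Krzakala, Macris, Miolane and Zdeborová [5] proved it for generalized linear models with independent inputs, and this already contradicts [1]. Maillard, Loureiro, Krzakala and Zdeborová [6, Theorem 2.2 and Remark 2.3] covered correlated Gaussian inputs. Both proofs use adaptive interpolation. Chen and Xia [7] gave a proof through a Hamilton–Jacobi equation, for smooth channels and bounded independent inputs. All these arguments first show that the free energy concentrates. They deduce that the overlap concentrates around a deterministic value, and only then compare averaged quantities.

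Our proof needs neither concentration step. We let the overlap be random and observe that it is almost nondecreasing along each path of a Gaussian side channel. This is enough to compare the *random* free energy directly with the RS formula, and self-averaging comes out as a conclusion. To our knowledge this pathwise argument is new. The only substantial tools it uses are Itô calculus, Doob's inequality and the Weierstrass theorem.

Several ingredients are borrowed. Reeves and Pfister [8] added one measurement at a time in their treatment of the linear channel. The side channel is Eldan's stochastic localization [11], in the form given by El Alaoui and Montanari [12]. The Gronwall estimate is modelled on the classical uniqueness proof for weak solutions of Hamilton–Jacobi equations [10, §3.3.3], which Mourrat [9] applied to averaged free energies. The moment argument in Lemma 3 is a standard cavity computation [13], and the concavity in Lemma 1 appears in [5]. No result of these works is assumed.

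Section 2 defines the model and Section 3 computes the equivocation. Section 4 states and proves the formula for the entropy term. Section 5 compares it with the closed form, Section 6 discusses the phase transition, and Section 7 concludes. Appendices A and B contain two elementary steps of the proof. Appendix C locates the error in [1].

## 2 The model

The input $\xi\in\mathbb R^N$ is a centered Gaussian vector with covariance $C$. The rows $J_1,\dots,J_P$ of the coupling matrix $J$ are centered Gaussian vectors with covariance $\Gamma$, independent of each other and of $\xi$. Both covariances are positive definite. Given $\xi$ and $J$, the outputs $v_i=\pm1$ are independent, with probabilities $f(v_i\,J_i\cdot\xi)$. The transfer function $f:\mathbb R\to[0,1]$ is measurable and satisfies $f(t)+f(-t)=1$. The main examples are the step function and $\frac12(1+\tanh\beta t)$ with $\beta>0$.

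We fix $\bar M=\operatorname{Tr}(\Gamma C)$ and put
$$G=N\,\Gamma^{1/2}C\,\Gamma^{1/2}/\bar M,\qquad \tau=\tfrac1N\operatorname{Tr},\qquad \gamma=\tau(G^2).$$
Thus $\tau(G)=1$, and $G$ has the same spectrum as the normalized matrix of [1]. As there, we assume that its eigenvalues are bounded by a constant $K$. Limits are taken as $N\to\infty$ with $\alpha=P/N$ bounded.

Set $a_i=\Gamma^{-1/2}J_i$ and $x=\Gamma^{1/2}\xi/\sqrt{\bar M}$, and from now on write $f(t)$ for $f(\sqrt{\bar M}\,t)$. Then the $a_i$ are standard Gaussian vectors, $x$ has law $\mu=\mathcal N(0,G/N)$, and $v_i$ has probability $f(v_i\,a_i\cdot x)$. Moreover
$$\mathbb E(|x|^2-1)^2=2\gamma/N\to0. \tag{1}$$

Let $\wp(v|J)$ be the law of the output given the couplings. The mutual information per input, averaged over $J$ and measured in nats, is $i=i_1-i_2$, where
$$i_1=-\tfrac1N\,\mathbb E\ln\wp(v|J),\qquad i_2=\tfrac1N H(v\,|\,\xi,J).$$
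Throughout, $z$ is a standard Gaussian variable and $S(t)=-t\ln t-(1-t)\ln(1-t)$.

## 3 The equivocation term

The field $a_i\cdot x$ has the law of $|x|z$, with $z$ independent of $x$. By (1), this law converges in total variation to that of $z$. Since the outputs are conditionally independent,
$$i_2=\alpha\,\mathbb E\,S(f(a_1\cdot x))=\alpha\,\mathbb E\,S(f(z))+o(1).$$

## 4 The entropy term

### 4.1 The replica symmetric formula

For $q\in[0,1]$ and $s\ge0$ define
$$g(q,t)=\mathbb E f(t+\sqrt{1-q}\,z),\qquad R(q)=\mathbb E\,S\big(g(q,\sqrt q\,z)\big),$$
$$\varphi(s)=\frac s2-\frac12\tau\ln(1+sG),\qquad \Phi(q)=\sup_{s\ge0}\Big\{\frac{sq}2-\varphi(s)\Big\}.$$
The function $\varphi$ is convex, and $2\varphi'(s)=\tau\big(sG^2/(1+sG)\big)$ increases from $0$ to $1$. The RS value is
$$i_1^{RS}=\min_{0\le q\le1}\{\alpha R(q)+\Phi(q)\}.$$
Its stationarity conditions, $q=2\varphi'(s)$ and $s=-2\alpha R'(q)$, are the saddle point equations of [1], whose first order parameter is $q/(1-q)$.

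**Theorem 1.** *For every transfer function and every load,*
$$\mathbb E\,\Big|-\tfrac1N\ln\wp(v|J)-i_1^{RS}\Big|\longrightarrow0 .$$
*In particular $i_1=i_1^{RS}+o(1)$ and $i=i_1^{RS}-\alpha R(1)+o(1)$.*

We need one fact about $R$, proved in Appendix A. Write $r=-2R'$ and $\lambda=-\partial_t^2\ln g$.

**Lemma 1.** *The function $R$ is smooth on $[0,1)$. With all functions evaluated at $(q,\sqrt q\,z)$,*
$$r=2\,\mathbb E\big[(\partial_tg)^2/g\big]=2\,\mathbb E[g\lambda],\qquad r'=2\,\mathbb E[g\lambda^2].$$
*Hence $r$ is nonnegative and nondecreasing.*

A coupling argument, given in Appendix B, reduces Theorem 1 to the case where $f$ is Lipschitz and $\varepsilon\le f\le1-\varepsilon$ for some $\varepsilon>0$. We assume this in the rest of Section 4. Then $R$ is continuous on $[0,1]$ and $r\le L:=2\operatorname{Lip}(f)^2/\varepsilon$. We extend $r$ to $q=1$ by monotonicity.

### 4.2 A side channel and its overlap

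Let $y(s)=\sqrt N\,s\,x+B(s)$, where $B$ is an independent Brownian motion in $\mathbb R^N$. For $0\le p\le P$, let $\mathcal F_{p,s}$ be generated by $(a_i,v_i)_{i\le p}$ and $(y(t))_{t\le s}$. Define
$$Z_p(s)=\int\prod_{i\le p}f(v_i\,a_i\cdot x')\;e^{\sqrt N\,y(s)\cdot x'-Ns|x'|^2/2}\,\mu(dx'),\qquad \ell_p=\tfrac1N\ln Z_p .$$
Our target is $\ell_P(0)=\frac1N\ln\wp(v|J)$.

By Bayes' rule, the normalized integrand is the law of $x$ given $\mathcal F_{p,s}$. We write $\langle\cdot\rangle$ for averages over independent samples $x^1,x^2,\dots$ from this law, and $m(s)$ and $\Sigma(s)$ for its mean and covariance. The index $p$ is omitted when it is fixed.

The process $W(s)=y(s)-\sqrt N\int_0^s m$ is a continuous $\mathcal F_{p,s}$-martingale with the quadratic variation of $B$, so it is a Brownian motion. The exponential in $Z_p$ has differential equal to itself times $\sqrt N\,x'\cdot dy$. Itô's formula therefore gives
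$$d\ell=N^{-1/2}\,m\cdot dW+\tfrac12|m|^2\,ds,\qquad dm=\sqrt N\,\Sigma\,dW. \tag{2}$$

For processes indexed by $s$ we use
$$(X,Y)=\int_0^\infty\mathbb E[X(s)Y(s)]\,e^{-s}\,ds,\qquad \|X\|^2=(X,X),$$
where the expectation includes any samples $x^j$. The notation $X\approx Y$ means that $\|X-Y\|\to0$ uniformly in $p\le P$.

The central object is the random function
$$q(s)=\min\Big\{1,\ \inf_{t\ge s}|m(t)|^2\Big\}.$$
It is nondecreasing by construction. It is not adapted, but it will never be integrated against $W$.

**Lemma 2.** *We have $|x^1|^2\approx1$ and $x^1\cdot x^2\approx|m|^2\approx q$.*

*Proof.* The first claim is (1), since $x^1$ has law $\mu$.

The martingale $m$ satisfies $\mathbb E|m|^2\le1$, so (2) gives $\int_0^\infty\mathbb E\operatorname{Tr}\Sigma^2\,ds\le1/N$. Also $m\cdot\Sigma m\le|m|^2(\operatorname{Tr}\Sigma^2)^{1/2}$ and $\mathbb E|m|^4\le\mathbb E|x|^4\le3$. By Cauchy–Schwarz,
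$$\int_0^\infty\mathbb E[m\cdot\Sigma m]\,e^{-s}\,ds\le\sqrt{3/N}.$$
The identity $\langle(x^1\cdot x^2-|m|^2)^2\rangle=\operatorname{Tr}\Sigma^2+2\,m\cdot\Sigma m$ now shows that $x^1\cdot x^2\approx|m|^2$.

For $t\ge s$,
$$|m(s)|^2-|m(t)|^2\le2\,m(s)\cdot(m(s)-m(t))=2\,\mathbb E\big[m(s)\cdot(m(s)-x)\,\big|\,\mathcal F_{p,t}\big].$$
The right side is a martingale in $t$, so Doob's $L^2$ inequality yields
$$\mathbb E\Big(|m(s)|^2-\inf_{t\ge s}|m(t)|^2\Big)^2\le16\,\mathbb E[m(s)\cdot\Sigma(s)m(s)].$$
Finally, truncation at $1$ is harmless, because $(|m|^2-1)_+\le\big\langle\big||x^1|^2-1\big|\big\rangle$. Hence $|m|^2\approx q$. ∎

The next lemma computes the entropy of one further output. Let $\mathbb E_a$ denote the average over a new standard Gaussian vector $a$.

**Lemma 3.** *The process $h=\mathbb E_a\,S\big(\langle f(a\cdot x^1)\rangle\big)$ satisfies $h\approx R(q)$.*

*Proof.* By uniform approximation on $[0,1]$, it suffices to prove the statement with $S(t)$ replaced by $t^n$, both in $h$ and in $R$.

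For a positive semidefinite $n\times n$ matrix $X$, let $F(X)=\mathbb E\prod_{j\le n}f(\zeta_j)$, where $\zeta\sim\mathcal N(0,X)$. This function is bounded and continuous. Let $X$ be the Gram matrix of $x^1,\dots,x^n$, and let $X_q$ have diagonal entries $1$ and all other entries $q$. Then
$$\mathbb E_a\langle f(a\cdot x^1)\rangle^n=\langle F(X)\rangle,\qquad \mathbb E_z\,g(q,\sqrt q\,z)^n=F(X_q).$$
The matrices $X_q$ form a compact set. So for each $\delta>0$ there is a constant $C_\delta$ with $|F(X)-F(X_q)|\le\delta+C_\delta|X-X_q|$ for all $X$ and $q$. By Lemma 2, $X\approx X_q$ entry by entry, and the claim follows. ∎

### 4.3 Proof of Theorem 1

We compare $\ell_p$ with the deterministic function
$$U_p(s)=\max_{0\le c\le1}\Big\{\frac{sc}2-\frac pN R(c)-\Phi(c)\Big\}.$$
Note that $U_P(0)=-i_1^{RS}$, and that $U_0=\varphi$ by convex duality. Let $c_p(s)$ be the largest maximizer. Since $U_p$ is convex with subgradient $c_p/2$, the function $c_p$ is nondecreasing and $U_p'=c_p/2$ almost everywhere. Put
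$$w_p=\ell_p-U_p .$$

**The initial value.** A Gaussian integration gives
$$\ln Z_0(s)=\tfrac12\,y\cdot G(1+sG)^{-1}y-\tfrac12\operatorname{Tr}\ln(1+sG),$$
where $y=y(s)$ has covariance $s(1+sG)$. Thus $\ell_0(s)$ has mean $\varphi(s)$ and variance $s^2\gamma/(2N)$, and $\|w_0\|^2=\gamma/N$.

**Adding an output.** The ratio $Z_{p+1}/Z_p=\langle f(v_{p+1}a_{p+1}\cdot x^1)\rangle$ is the conditional probability of the observed $v_{p+1}$, given $\mathcal F_{p,s}$ and $a_{p+1}$. Hence $N(\ell_{p+1}-\ell_p)$ lies in $[\ln\varepsilon,0]$ and has conditional mean $-h_p$ given $\mathcal F_{p,s}$.

Testing each of the maxima $U_p$ and $U_{p+1}$ at the maximizer of the other gives
$$N(U_{p+1}-U_p)=-R(c_p)+\theta_p,\qquad 0\le\theta_p\le R(c_p)-R(c_{p+1}).$$
The upper bounds telescope, so $\sum_{p<P}\theta_p\le\ln2$. By Cauchy–Schwarz, $\sum_{p<P}\|\theta_p\|\le\sqrt P\ln2$.

In particular $w_{p+1}-w_p=O(1/N)$ uniformly, so the norms $\|w_p\|$ are bounded. Since $w_p(s)$ is $\mathcal F_{p,s}$-measurable, expanding the square gives
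$$N\big(\|w_{p+1}\|^2-\|w_p\|^2\big)=2\big(w_p,\ R(c_p)-h_p-\theta_p\big)+O(1/N). \tag{3}$$

**Using monotonicity.** Fix $p$ and set
$$\hat w(s)=w(0)+\frac12\int_0^s(q-c).$$
By (2),
$$w(s)-\hat w(s)=N^{-1/2}\int_0^sm\cdot dW+\frac12\int_0^s(|m|^2-q).$$
The first term has second moment at most $s/N$. For any process $X$, integrating the Cauchy–Schwarz bound $(\int_0^sX)^2\le2e^{s/2}\int_0^sX(t)^2e^{-t/2}dt$ gives $\|\int_0^{\,\cdot}X\|\le2\|X\|$. Lemma 2 therefore implies $w\approx\hat w$.

Since $\hat w'=(q-c)/2$, we can write
$$R(c)-R(q)=b\,\hat w',\qquad b=\int_0^1r\big(uq+(1-u)c\big)\,du .$$
The functions $r$, $q$ and $c$ are all nondecreasing. So on every sample path, $b$ is a nondecreasing function of $s$ with values in $[0,L]$. Integration by parts gives, for each $t\ge0$,
$$2\int_t^\infty\hat w\,\hat w'\,e^{-s}ds=\int_t^\infty\hat w^2e^{-s}ds-\hat w(t)^2e^{-t}. \tag{4}$$
The right side is at most $\int_0^\infty\hat w^2e^{-s}ds$. Now $b=\int_0^L\mathbf 1_{\{b>u\}}\,du$, and each set $\{b>u\}$ is a half-line or is empty. Applying (4) to these half-lines and taking expectations, we get
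$$2\big(\hat w,\ R(c)-R(q)\big)\le L\,\|\hat w\|^2 .$$

**Conclusion.** Insert this bound in (3), using $w\approx\hat w$ and $h\approx R(q)$. Uniformly in $p<P$,
$$\|w_{p+1}\|^2\le\Big(1+\frac LN\Big)\|w_p\|^2+\frac{O(\|\theta_p\|)+o(1)}N .$$
Iteration gives
$$\|w_P\|^2\le e^{\alpha L}\big(\gamma/N+O(\sqrt P/N)+o(1)\big)\to0,$$
and hence $\|\hat w_P\|\to0$. Finally, take $t=0$ in (4) and use $|\hat w'|\le\frac12$:
$$\mathbb E\,w_P(0)^2\le\|\hat w_P\|^2+\|\hat w_P\|\to0 .$$
Since $w_P(0)=\frac1N\ln\wp(v|J)+i_1^{RS}$, Theorem 1 is proved. ∎

## 5 Comparison with the closed form

We return to a general transfer function. Put $k=\sqrt{2\pi}\,\mathbb E[zf(z)]$ and $\kappa=2k^2/\pi$. The expression claimed to be exact in [1] is
$$i_1^{an}=\alpha\ln2-\frac{k^2}\pi\,\alpha+\frac12\tau\ln\Big(1+\frac{2k^2}\pi\,\alpha G\Big)=\alpha\ln2-\varphi(\alpha\kappa). \tag{5}$$
We shall see that it is the RS formula with $R$ replaced by its tangent at $q=0$.

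**Theorem 2.** *For every $\alpha>0$,*
$$i_1^{an}-i_1^{RS}\ \ge\ \frac{\kappa^4\alpha^3}{4(1+\kappa\alpha)^2}.$$
*As $\alpha\to0$, with a constant depending only on $f$ and $K$,*
$$i_1^{an}-i_1^{RS}=\frac{4k^8}{\pi^4}\,\gamma^2\alpha^3+O(\alpha^{7/2}).$$
*If $k=0$, the difference vanishes for all $\alpha$ below a positive threshold depending only on $f$ and $K$.*

Together with Theorem 1, this shows that the claim of [1] holds if and only if $k=0$. For $k\ne0$, which includes both main examples, (5) is correct to second order in $\alpha$ but is wrong at every positive load. For the step function and $G=1$ the leading gap is $4\alpha^3/\pi^4$. The same discrepancy was found in [1], where it was attributed to the RS solution.

*Proof.* At $(q,t)=(0,0)$ we have $g=\frac12$, $\partial_tg=k/\sqrt{2\pi}$ and $\partial_t^2g=0$, so $\lambda=\kappa$. Lemma 1 gives $r(0)=\kappa$ and $r'(0)=\kappa^2$. Since $\mathbb E[2g]=1$, it also gives $r'\ge r^2\ge\kappa^2$ by Cauchy–Schwarz. Therefore $\Delta(q)=\ln2-\kappa q/2-R(q)$ satisfies
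$$\Delta(q)\ge\kappa^2q^2/4,\qquad \Delta(q)=\kappa^2q^2/4+O(q^3)\qquad\text{on }[0,1].$$

Let $D(q)=\Phi(q)+\varphi(\alpha\kappa)-\alpha\kappa q/2$. This function is nonnegative and vanishes at $q_*=2\varphi'(\alpha\kappa)$. By the definitions,
$$i_1^{an}-i_1^{RS}=\max_q\{\alpha\Delta(q)-D(q)\}\ \ge\ \alpha\Delta(q_*). \tag{6}$$
The map $u\mapsto su^2/(1+su)$ is convex and $\tau(G)=1$, so Jensen's inequality gives $q_*\ge\alpha\kappa/(1+\alpha\kappa)$. This proves the first claim.

Next, $\varphi''\le\gamma/2$, and hence $q_*\le\gamma\alpha\kappa$. Choosing $s=\alpha\kappa+(q-q_*)/\gamma\ge0$ in the definition of $\Phi$ gives $D(q)\ge(q-q_*)^2/(4\gamma)$. A maximizer $q$ in (6) satisfies $D(q)\le\alpha\Delta(q)=O(\alpha q^2)$. Thus, for small $\alpha$,
$$q=q_*\big(1+O(\sqrt\alpha)\big),\qquad q_*=\gamma\kappa\alpha+O(\alpha^2).$$
The maximum lies between $\alpha\Delta(q_*)$ and $\alpha\Delta(q)$, and both equal $\kappa^4\gamma^2\alpha^3/4+O(\alpha^{7/2})$. This proves the second claim. If $k=0$, then $q_*=0$, so $q=0$ for small $\alpha$ and the maximum is zero. ∎

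## 6 The question of a phase transition

The transition in [1] was introduced to reconcile (5) with the behavior at large load. Once (5) is corrected, there is no transition for the two main examples, both of which are log-concave.

**Theorem 3.** *Suppose that $f$ is log-concave, that $k\neq0$, and that the eigenvalue distribution of $G$ converges. Then the limit of $i$ as $N\to\infty$ and $P/N\to\alpha$ exists and is infinitely differentiable on $0<\alpha<\infty$.*

*Proof.* Let $\sigma=2\Phi'$ be the inverse function of $2\varphi'$. Then
$$(1-q)\,\sigma(q)=\tau\Big(\frac{\sigma G}{1+\sigma G}\Big)\le1. \tag{7}$$
So the supremum defining $\Phi$ can be restricted to $s\le1/(1-q)$, and $\Phi$ converges locally uniformly on $[0,1)$ as $N\to\infty$. Each $\Phi$ is nondecreasing, and the limit diverges as $q\to1$. It follows that $i_1^{RS}$ converges to the same formula with $\tau$ interpreted as the average over the limiting spectrum. We now use this interpretation.

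A convolution of log-concave functions is log-concave [14], so $\lambda\ge0$. The function $t\mapsto e^{t^2/(2(1-q))}g(q,t)$ is a Laplace transform of a positive measure and hence log-convex, so $\lambda\le1/(1-q)$. Lemma 1 then gives $r'\le r/(1-q)$. Thus $(1-q)r(q)$ is positive and nonincreasing. It tends to $0$ as $q\to1$, because $r$ is integrable.

By (7), $(1-q)\sigma(q)$ starts at $0$ and has positive derivative. Therefore $\sigma/r$ is a smooth bijection from $(0,1)$ onto $(0,\infty)$ with positive derivative. The derivative of $\alpha R+\Phi$ is $(\sigma-\alpha r)/2$, so the unique minimizer solves $\sigma/r=\alpha$ and depends smoothly on $\alpha$. Theorem 1 completes the proof. ∎

## 7 Conclusions

The RS formula gives the mutual information of the stochastic binary channel at every load, for every transfer function and every bounded spectrum. The proof rests on three monotone functions: the pathwise overlap $q$, the RS maximizer $c$, and $r=-2R'$. Their monotonicity closes the Gronwall estimate without any prior knowledge that the overlap is deterministic.

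The closed form of [1] is an upper bound at every load and is correct to second order in $\alpha$. It is exact on an interval of loads only when $k=0$.

## Appendix A. Proof of Lemma 1

Let $\mathcal D=\partial_q+\frac12\partial_t^2$. If $\Psi(q,t)$ is smooth and bounded together with its derivatives, Gaussian integration by parts gives
$$\frac d{dq}\,\mathbb E\,\Psi(q,\sqrt q\,z)=\mathbb E\,(\mathcal D\Psi)(q,\sqrt q\,z).$$
For $q<1$ the function $g$ is smooth and positive, and $\mathcal Dg=0$. The chain rule yields
$$\mathcal D(g\ln g)=\frac{(\partial_tg)^2}{2g},\qquad \mathcal D\,\frac{(\partial_tg)^2}g=g\lambda^2 .$$
The symmetry $g(q,-t)=1-g(q,t)$ gives $R=-2\,\mathbb E[g\ln g]$, $\mathbb E g=\frac12$ and $\mathbb E\,\partial_t^2g=0$. Since $g\lambda=(\partial_tg)^2/g-\partial_t^2g$, the stated formulas follow.

To justify the differentiations, write
$$\partial_t^jg=(1-q)^{-j/2}\,\mathbb E\big[f(t+\sqrt{1-q}\,z)H_j(z)\big],$$
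where $H_j$ is the $j$-th Hermite polynomial. Hölder's inequality gives $|\partial_t^jg|\le C_{j,\delta}\,g^{1-\delta}$ for every $\delta\in(0,1)$, uniformly in $t$ and locally uniformly in $q<1$. Hence all derivatives of $g\ln g$ and $(\partial_tg)^2/g$ are bounded on such regions. This also shows that $R$ is smooth on $[0,1)$. ∎

## Appendix B. Reduction to regular transfer functions

Let $f_\varepsilon(t)=\varepsilon+(1-2\varepsilon)\,\mathbb Ef(t+\varepsilon z)$. This is a Lipschitz transfer function with values in $[\varepsilon,1-\varepsilon]$, and $d_\varepsilon=\mathbb E|f(z)-f_\varepsilon(z)|\to0$ as $\varepsilon\to0$.

Generate the outputs $v$ and $v^\varepsilon$ of the two channels by comparing $f(a_i\cdot x)$ and $f_\varepsilon(a_i\cdot x)$ with the same uniform random variables. By the total variation convergence in Section 3, $\mathbb P(v_i\ne v_i^\varepsilon)=d_\varepsilon+o(1)$.

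The quantity $\ln\wp(v|J)-\ln\wp(v,v^\varepsilon|J)$ is nonnegative. Its mean is
$$H(v^\varepsilon\,|\,v,J)\le\sum_iH(v_iv_i^\varepsilon)=P\,S(d_\varepsilon+o(1)).$$
The same holds with the two channels exchanged. Therefore
$$\tfrac1N\,\mathbb E\,\big|\ln\wp(v|J)-\ln\wp(v^\varepsilon|J)\big|\le2\alpha S(d_\varepsilon)+o(1).$$

Next, $R(q)$ is the conditional entropy, given $z$, of a single output with field $\sqrt q\,z+\sqrt{1-q}\,z'$, where $z'$ is an independent copy of $z$. The same coupling gives $\sup_q|R-R_\varepsilon|\le S(d_\varepsilon)$. In particular $R$ is continuous on $[0,1]$, and the two RS values differ by at most $\alpha S(d_\varepsilon)$. Letting $N\to\infty$ and then $\varepsilon\to0$ transfers Theorem 1 from $f_\varepsilon$ to $f$. ∎

## Appendix C. The integer moments

This appendix is not used above. In [1], eq. (5) is extrapolated from a formula for the integer moments of $\wp=\wp(1,\dots,1|J)$. That formula already fails for the second moment.

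Take the step function and $G=1$, so that $\kappa=2/\pi$. The formula of [1] gives
$$\tfrac1N\ln\big(4^P\,\mathbb E\wp^2\big)=-\tfrac12\ln(1-\kappa^2\alpha^2)=\tfrac12\kappa^2\alpha^2+O(\alpha^4).$$
On the other hand, $4^P\,\mathbb E\wp^2=\mathbb E(1+\kappa\arcsin\rho)^P$ exactly, where $\rho$ is the cosine of the angle between two independent inputs. Its density is proportional to $(1-\rho^2)^{(N-3)/2}$. By Laplace's method, the true exponent is
$$\max_\rho\Big\{\tfrac12\ln(1-\rho^2)+\alpha\ln(1+\kappa\arcsin\rho)\Big\}=\tfrac12\kappa^2\alpha^2-\tfrac12\kappa^4\alpha^3+O(\alpha^4).$$

The derivation in [1, Appendix D] keeps only the leading order in $N$ of each term of a series whose coefficients grow like powers of $N$. A correction of order $1/N$ to the factorization of two traces enters multiplied by $N^2$. It therefore contributes to the exponent at order $N$ and cannot be dropped.
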